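# The size of flat oceans: one Hessian determines invariance at finite distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Flatness is usually measured with a Hessian, although the property of interest is invariance under finite parameter changes. We prove that the two agree for the frozen networks of Lanzillotta and Hofmann (2026). Perturb the weights at random and take the effective ranks of the Jacobian and of one Hessian with random residuals. With high probability, their sum equals, up to a constant factor, the optimal trade-off between the codimension of a subspace and the output drift along it. The factor depends on depth and confidence, but not on width, data, weights, radius or tolerance. A polynomial-time iteration attains the bound with a layerwise subspace and certifies a whole ball inside it. The main step is a dimension-free inequality for tensors of arbitrary order. For exact invariance of the true network, a Hessian kernel is almost surely a flat ocean. It approximates the largest ocean within a factor of two, which is optimal under the Unique Games Conjecture.

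## 1 INTRODUCTION

Trained networks tolerate large changes to many of their parameters. Early accounts of flatness measured this tolerance by the volume of a region or the length of a description (Hinton and van Camp, 1993; Hochreiter and Schmidhuber, 1997). In practice these quantities are replaced by a Hessian spectrum (MacKay, 1992; Sagun et al., 2017). Taylor's theorem justifies the replacement only at distances where higher derivatives are negligible.

Lanzillotta and Hofmann (2026) study finite invariance directly. They introduce *flat oceans*, convex parameter regions on which the outputs on a dataset stay within a tolerance. Their construction freezes the activation slopes, finds subspaces on which the resulting polynomial is constant, and treats the activation remainder separately.

Their work leaves the size of the largest ocean open. The construction is greedy and does not cover edits that are coupled across layers. Their approximate subspaces are tested along sampled rays, without a guarantee on a ball. They also observe, without proof, that the kernel of the loss Hessian lies almost entirely inside the constructed ocean.

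**Our contributions.** We show that second-order information determines the size of flat oceans at every depth.

- For the frozen network, one Jacobian and one Hessian determine the cost of the best approximate ocean up to a dimension-free factor (Theorem 3). No spectral gap or bound on higher derivatives is assumed.
- A layerwise construction attains this bound, even against coupled subspaces, and is flat on a whole ball (Theorem 4). It rests on a new tensor inequality (Theorem 5).
- For exact oceans of the true network, we give a factor-two approximation and a matching hardness result (Theorems 6 and 7).
- Gaussian description length is controlled from both sides by a log-determinant, and loss-Hessian kernels are almost surely exact oceans (Section 6).

## 2 SETUP AND DEFINITIONS

### 2.1 The frozen network

**Notation.** A network with $L\ge1$ hidden layers has $m=L+1$ parameter layers, so $\mathbb R^p=E_1\oplus\dots\oplus E_m$. Its outputs $F_X(\theta)$ on a dataset $X$ lie in a Euclidean space $E_0$, with the sample root-mean-square norm. We write $g$ and $\xi$ for independent standard Gaussian vectors in $\mathbb R^p$ and $E_0$. The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $L$.

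Fix a reference parameter $\theta_0$. Replacing every activation by its tangent at the reference preactivation gives the *frozen network* $f:\mathbb R^p\to E_0$. The slopes remain those of $\theta_0$ wherever $f$ is evaluated. We use one structural property of $f$: **it is affine in each layer separately.** This holds for frozen MLPs, CNNs and residual networks. Put

$$\Delta_\theta(w)=f(\theta+w)-f(\theta),\qquad J(\theta)=Df(\theta),\qquad H_\xi(\theta)=\nabla^2\langle\xi,f\rangle(\theta).$$

The true response at $\theta_0$ is $\Delta_{\theta_0}(w)$ plus an activation remainder. For ReLU, the remainder is zero until a gate changes. Lanzillotta and Hofmann (2026) give a general bound on it, which can be added to our estimates.

A subspace $M$ is *layerwise* if $M=\bigoplus_\ell M_\ell$ with $M_\ell\subseteq E_\ell$, and *coupled* otherwise.

### 2.2 Ocean cost and curvature dimension

Fix a radius $r>0$ and a tolerance $\varepsilon>0$. Let $g_M$ be a standard Gaussian vector in $M$.

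**Definition 1 (Ocean cost).** For any subspace $M\subseteq\mathbb R^p$, set

$$\operatorname{cost}_\theta(M)=\operatorname{codim}M+\varepsilon^{-2}\,\mathbb E\sup_{0\le t\le1}\|\Delta_\theta(t\,r g_M)\|^2,\qquad \operatorname{cost}(\theta)=\min_M\operatorname{cost}_\theta(M).$$

The cost charges one unit for each excluded direction and one for each $\varepsilon^2$ of squared drift. The drift is measured along random rays of length about $r\sqrt{\dim M}$.

The *effective rank* of a matrix with singular values $s_j$ is $\operatorname{er}(A)=\sum_j\min\{s_j^2,1\}$.

**Definition 2 (Curvature dimension).** Set

$$\kappa(\theta,\xi)=\operatorname{er}\!\Big(\frac r\varepsilon J(\theta)\Big)+\operatorname{er}\!\Big(\frac{r^2}\varepsilon H_\xi(\theta)\Big),\qquad \bar\kappa(\theta)=\mathbb E\,\kappa(\theta+rg,\xi).$$

For a linear model, cost and curvature dimension are equal.

### 2.3 Construction strategy

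We shrink a Gaussian distribution over edits until no single direction has a large effect on the outputs. The number of directions that must shrink is at most a constant times the remaining output variance. The difficulty is to bound this variance by a Hessian rank. We do so by showing that every interaction among many layers is visible in the Hessian block of some pair of them.

**Paper structure.** Section 3 gives the main result and the construction. Section 4 states the tensor inequality. Sections 5 and 6 treat exact oceans and the loss. All proofs are in Appendix A.

## 3 APPROXIMATE OCEANS

### 3.1 Curvature determines cost

**Theorem 3 (One Hessian determines the ocean).** For every $L$ and $\delta\in(0,1)$ there is a constant $C$ with the following property. Take any frozen network with $L$ hidden layers and any $r,\varepsilon>0$, and put $\theta=\theta_0+rg$. With probability at least $1-\delta$ over $(g,\xi)$,

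$$\boxed{\,C^{-1}\kappa(\theta,\xi)\ \le\ \operatorname{cost}(\theta)\ \le\ C\,\kappa(\theta,\xi)\,}\qquad\text{and}\qquad \operatorname{cost}(\theta_0)\le C\,\kappa(\theta,\xi).$$

Both upper bounds are attained by layerwise subspaces on which the frozen response is at most $\varepsilon$ throughout the ball of radius $r$.

Thus a Hessian of small effective rank at a perturbed point certifies a large ocean through the reference network itself. At the perturbed point, no subspace, coupled or not, has a cost smaller by more than a constant factor.

Both the Hessian and the perturbation are needed. For $f(u,v)=\langle u,v\rangle$ on $\mathbb R^N\times\mathbb R^N$, the Gauss–Newton matrix has rank at most one, but the cost is of order $N$ when $\varepsilon\le r^2$. For $f(x,y,z)=xyz$, both derivatives vanish at the origin, where the cost is positive.

### 3.2 Constructing the ocean

Write $\partial_\ell$ for the Jacobian with respect to layer $\ell$.

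> **Algorithm 1 (Layerwise balancing).** Set $\phi(w)=2\cdot3^m\,\Delta_\theta(rw)/\varepsilon$.
>
> 1. Initialize $\Sigma_\ell=I/(1+\mathbb E\|\phi(g)\|^2)$ in every layer.
> 2. For independent $w_\ell\sim N(0,\Sigma_\ell)$, compute $G_\ell=\mathbb E[\partial_\ell\phi(w)^\top\partial_\ell\phi(w)]$.
> 3. If some $\Sigma_\ell^{1/2}(I+G_\ell)\Sigma_\ell^{1/2}$ has an eigenvalue outside $[\frac12,2]$, replace that one $\Sigma_\ell$ by $(I+G_\ell)^{-1}$ and return to step 2.
> 4. Return $M=\bigoplus_\ell M_\ell$, where $M_\ell$ is spanned by the eigenvectors of $\Sigma_\ell$ with eigenvalue at least $\frac14$.

For an MLP, $G_\ell$ is a sum over samples of Kronecker products. The factors are the second moments of the layer's input feature and downstream map, which can be propagated exactly through the independent layers. Each update therefore takes polynomially many arithmetic operations.

**Theorem 4 (Construction and converse).** The following hold at every parameter $\theta$.

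(a) Algorithm 1 stops after at most $6+6p\log(1+\mathbb E\|\phi(g)\|^2)$ updates. Its output satisfies

$$\sup_{w\in M,\ \|w\|\le r}\|\Delta_\theta(w)\|\le\varepsilon,\qquad \operatorname{cost}_\theta(M)\lesssim\bar\kappa(\theta).$$

(b) Every subspace $M$ satisfies $\mathbb E_\xi\,\kappa(\theta,\xi)\lesssim\operatorname{cost}_\theta(M)$.

## 4 INTERACTIONS ACROSS DEPTH

An interaction among $n$ layers is a tensor $Q\in E_0\otimes E_1\otimes\dots\otimes E_n$, with slot $0$ for the output. Write $\|Q\|$ for its Euclidean norm. For a set $S$ of slots, $\|Q\|_S$ is the operator norm of $Q$ viewed as a matrix with rows indexed by $S$ and columns by $S^c$.

For $1\le a<b\le n$, let $Q^{ab}$ be the random matrix obtained by contracting every other slot, including $0$, with independent standard Gaussian vectors. This is the contribution of $Q$ to the $(a,b)$ block of a Hessian.

**Theorem 5 (Every interaction is visible to a pair).** Let $n\ge2$, and suppose that $\|Q\|_{\{a\}}\le1$ for $a=1,\dots,n$. Then

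$$\|Q\|^2\le2^{O(n^4)}\max_{1\le a<b\le n}\mathbb E\operatorname{er}(Q^{ab}).$$

The reverse bound $\mathbb E\operatorname{er}(Q^{ab})\le\|Q\|^2$ always holds. The choice of pair matters. For $Q=\langle x_1,x_2\rangle\langle x_3,x_4\rangle/\sqrt N$ on $\mathbb R^N$, the hypothesis holds and $\|Q\|^2=N$, yet $Q^{13}$ has rank one. A general tensor superposes many such patterns at different scales. The proof separates them with no loss that depends on the dimension or the number of scales.

## 5 EXACT OCEANS

At zero tolerance we can treat the true network and obtain a sharp constant. Let $F$ be real-analytic on a connected open set of parameters. This covers networks with analytic activations, and ReLU networks within each activation chamber. In this section, $J$ and $H_\xi$ refer to $F$.

Let $k_{\max}(\theta)$ be the largest dimension of a subspace $M$ such that $F$ is constant near $\theta$ on $\theta+M$. The *flatness deficit*

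$$\gamma(\theta)=\dim\ker J(\theta)-k_{\max}(\theta)$$

counts the tangent directions missed by the largest exact ocean.

**Theorem 6 (A factor-two construction).** Let

$$M_\xi=\{w\in\ker J:\ \langle w',H_\xi w\rangle=0\text{ for all }w'\in\ker J\}.$$

For almost every $(\theta,\xi)$, the map $F$ is constant near $\theta$ on $\theta+M_\xi$, and

$$\gamma(\theta)\le\dim\ker J-\dim M_\xi\le2\gamma(\theta).$$

The construction needs two nullspace computations, and the comparison includes all coupled oceans.

**Theorem 7 (The factor two is optimal).** Fix $\eta>0$, and consider ReLU MLPs with two hidden layers and one output. Approximating $\gamma$ within a factor $\sqrt2-\eta$ is NP-hard. Under the Unique Games Conjecture, the same holds for $2-\eta$. Both statements survive arbitrary weight perturbations of a sufficiently small inverse-polynomial size.

## 6 FROM FUNCTION TO LOSS

Let $\mathcal L(\theta)=\|f(\theta)-Y\|^2$ for arbitrary targets $Y$. An edit with independent centered layers has $\mathbb E\Delta_\theta(w)=0$, so it raises the expected loss by exactly $\mathbb E\|\Delta_\theta(w)\|^2$.

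**Description length.** Minimizing over covariances $\Sigma$ with one block per layer, define

$$\mathrm{DL}(\theta)=\min_\Sigma\Big\{\frac{\mathbb E_{w\sim N(0,\Sigma)}\mathcal L(\theta+w)-\mathcal L(\theta)}{\varepsilon^2}+2\,\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,r^2I)\big)\Big\}.$$

No quadratic approximation enters this definition. Its local counterpart is

$$\Gamma(\theta,\xi)=\log\det\!\big(I+r^2J^\top J/\varepsilon^2\big)+\log\det\!\big(I+r^4H_\xi^2/\varepsilon^2\big).$$

**Corollary 8.** At every $\theta$, we have $\ \mathbb E_\xi\Gamma(\theta,\xi)\lesssim\mathrm{DL}(\theta)\lesssim\mathbb E\,\Gamma(\theta+rg,\xi)$.

**The loss-Hessian kernel.** Lanzillotta and Hofmann (2026) infer from their measurements that null directions of the loss Hessian stay flat over finite distances. This is true almost everywhere.

**Proposition 9.** For every $Y$ and almost every $\theta$, the map $f$ is constant on $\theta+\ker\nabla^2\mathcal L(\theta)$. Consequently, at almost every parameter of a true ReLU MLP with squared loss, edits in the Hessian kernel preserve all sample outputs until a gate changes.

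## 7 RELATED WORK

**Hessian degeneracy and invariance.** Singh et al. (2021) study the rank of network Hessians. Kühn and Rosenow (2026) and Arjevani (2026) explain small eigenvalues through symmetries and flat directions. Huang et al. (2026) follow Hessian null spaces numerically. We prove the implication from a spectrum to a finite convex region, with a matching converse.

**Effective dimension and variational inference.** Effective ranks and log-determinants are established measures of complexity (MacKay, 1992; Shoham et al., 2025), usually derived from a quadratic model. The update in Algorithm 1 is a layerwise form of the Gaussian variational fixed point (Opper and Archambeau, 2009). Its termination proof follows tensor scaling (Bürgisser et al., 2018). Our contribution is the bound on its output.

**Tensor ranks.** Flanders (1962) describes spaces of low-rank matrices. Cohen and Moshkovitz (2021) and Moshkovitz and Zhu (2026) prove linear equivalences between ranks of higher-order tensors. Those results concern exact ranks and decompositions across arbitrary partitions of the slots. Oceans require approximate ranks and restrictions on individual slots. For $n=2$, Theorem 5 is a form of the lower noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991). Its iterated version (Haagerup and Pisier, 1993) again involves larger sets of slots.

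**Sources of the methods.** Lemma 10 is modeled on pendant pairs of symmetric submodular functions (Queyranne, 1998) and on the asymptotic min-cut formula for entanglement of assistance (Horodecki et al., 2007). Lemma 12 uses the rotation arguments of Fernique (1970) and Kane (2011). Theorem 6 and Proposition 9 apply the classical linearity of Gauss-map fibers (Hartman and Nirenberg, 1959). The link between isotropic subspaces and independent sets behind Theorem 7 appears in Bei et al. (2021).

## 8 CONCLUSION

At a randomly perturbed parameter of a frozen network, local curvature and finite invariance give the same dimension up to a constant. For exact oceans, two nullspace computations give the best approximation factor available in polynomial time, assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$.

Three limitations remain. The approximate results do not improve the known bounds on the activation remainder. Their constants grow as $2^{O(L^4)}$. Finally, the converse concerns the ray cost of Definition 1, and flatness on the radius-$r$ ball alone can be cheaper.

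## A Theoretical analysis

### A.1 Effective ranks and cuts

By the Eckart–Young theorem,

$$\operatorname{er}(A)=\min_B\{\operatorname{rank}B+\|A-B\|_F^2\}.\tag{1}$$

Consequently,

$$\operatorname{er}\Big(\sum_{j=1}^qA_j\Big)\le q\sum_{j=1}^q\operatorname{er}(A_j),\qquad \operatorname{er}(UAV)\le\max\{1,\|U\|_{\rm op}^2\|V\|_{\rm op}^2\}\operatorname{er}(A).\tag{2}$$

A *cut* is a nonempty proper set $S$ of slots. It *separates* two slots if it contains exactly one of them. Write $E_S=\bigotimes_{a\in S}E_a$, and note that $\|Q\|_S=\|Q\|_{S^c}$. We need two rules.

**Composition.** Let $U$ have slots $S\cup\{*\}$ and $V$ have slots $S^c\cup\{*\}$. Their contraction $U\star V$ over the extra slot $*$ satisfies

$$\|U\star V\|_T\le\|U\|_{S\cap T}\,\|V\|_{S^c\setminus T}.\tag{3}$$

Indeed, as a map $E_{T^c}\to E_T$, it first applies $V:E_{S^c\setminus T}\to E_*\otimes E_{T\setminus S}$ and then $U:E_{S\setminus T}\otimes E_*\to E_{S\cap T}$.

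**Singular vectors.** Let $(u_j,v_j)\in E_S\times E_{S^c}$ be orthonormal singular pairs of a tensor $Y$, all with singular value $\omega>0$. Put $U=\sum_ju_j\otimes e_j$ and $V=\sum_jv_j\otimes e_j$, with $(e_j)$ an orthonormal basis of $E_*$. Then

$$\|U\|_R\le\|Y\|_R/\omega\quad(R\subseteq S),\qquad \|V\|_R\le\|Y\|_R/\omega\quad(R\subseteq S^c).\tag{4}$$

The first bound holds because $\omega U$ is obtained from $Y$ by applying the norm-one map $V^\top:E_{S^c}\to E_*$. The second is symmetric.

### A.2 Finding a pair of slots

**Lemma 10.** There are nonincreasing constants $\alpha_n=2^{-O(n^4)}$ with the following property. Under the hypothesis of Theorem 5, there are slots $1\le a<b\le n$ and a tensor $Y$ such that

$$\|Y\|\le\|Q\|,\qquad\langle Q,Y\rangle\ge\alpha_n\|Q\|^2,\qquad\|Y\|_T\le1\ \text{ for every cut $T$ separating $a$ and $b$.}$$

*Proof.* We use induction on $n$. For $n=2$, every cut separating $1$ and $2$ is $\{1\}$, $\{2\}$ or a complement of these, so $Y=Q$ works with $\alpha_2=1$. Let $n\ge3$ and $K=\|Q\|^2>0$.

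**Step 1: projection.** Let $\mathcal S$ be the family of the $2^{n-1}$ cuts that contain $1$ and omit $2$. Give each cut the weight $\omega_S=2^{n|S||S^c|}$, and let $\omega_{\max}=2^{O(n^3)}$ be the largest weight. The family $\mathcal S$ is closed under union and intersection. If neither of $S,T\in\mathcal S$ contains the other, then

$$\frac{\omega_{S\cap T}\,\omega_{S\cup T}}{\omega_S\,\omega_T}=2^{-2n|S\setminus T||T\setminus S|}\le4^{-n}.\tag{5}$$

Let $Y$ be the Euclidean projection of $Q$ onto the convex set $\{Z:\|Z\|_S\le\omega_S\text{ for all }S\in\mathcal S\}$. This set contains $0$, so both $\|Y\|$ and $\|Q-Y\|$ are at most $\|Q\|$. If $\langle Q,Y\rangle\ge K/2$, then $Y/\omega_{\max}$ proves the lemma for the pair $(1,2)$, with constant $1/(2\omega_{\max})$. Assume from now on that $\langle Q,Q-Y\rangle>K/2$.

The normal cone of an intersection of convex sets with a common interior point is the sum of their normal cones (Rockafellar, 1970, Corollary 23.8.1). Hence

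$$Q-Y=\sum_{S\in\mathcal S}N_S,$$

where $Y$ maximizes $\langle N_S,\cdot\rangle$ on the ball $\{\|Z\|_S\le\omega_S\}$. Take a singular value decomposition across $S$,

$$N_S=\sum_j\nu_j^S\,u_j^S\otimes v_j^S,\qquad\nu^S_j>0.$$

Maximality gives $\langle N_S,Y\rangle=\omega_S\sum_j\nu_j^S$. Therefore each $(u_j^S,v_j^S)$ is a singular pair of $Y$ with singular value $\omega_S$.

**Step 2: the terms $N_S$ cannot cancel.** We can write $N_S=A_SY=B_SY$, where

$$A_S=\omega_S^{-1}\sum_j\nu_j^Su_j^S(u_j^S)^\top,\qquad B_S=\omega_S^{-1}\sum_j\nu_j^Sv_j^S(v_j^S)^\top$$

are positive semidefinite and act on the slots $S$ and $S^c$, respectively. If $S\subset T$, then $A_S$ and $B_T$ act on disjoint slots. Thus $\langle N_S,N_T\rangle=\langle Y,A_SB_TY\rangle\ge0$.

Now suppose that neither cut contains the other. By (3) and (4), for any choice of signs,

$$\Big\|\sum_j\pm\,u_j^S\otimes v_j^S\Big\|_T\le\frac{\omega_{S\cap T}\,\omega_{S\cup T}}{\omega_S^2}.$$

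Put $P_{jl}=\langle u_j^S\otimes v_j^S,\ u_l^T\otimes v_l^T\rangle$. Pairing the signed sum with $u_l^T\otimes v_l^T$ gives $\sum_j|P_{jl}|\le\omega_{S\cap T}\omega_{S\cup T}/\omega_S^2$. By symmetry, $\sum_l|P_{jl}|\le\omega_{S\cap T}\omega_{S\cup T}/\omega_T^2$.

Schur's test bounds $\|P\|_{\rm op}$ by the geometric mean of these two quantities, which is at most $4^{-n}$ by (5). Hence $|\langle N_S,N_T\rangle|\le4^{-n}\|N_S\|\|N_T\|$. Combining the two cases,

$$K\ge\|Q-Y\|^2\ge\sum_S\|N_S\|^2-4^{-n}\Big(\sum_S\|N_S\|\Big)^2\ge\frac12\sum_S\|N_S\|^2.\tag{6}$$

**Step 3: a smaller tensor.** Some cut has $\langle Q,N_S\rangle>2^{-n}K$. Exchange the names of its two sides if necessary, so that $0\notin S$. This does not change its weight. Exactly one of the slots $1,2$ lies in $S^c$; call it $e$. In particular, $|S|\le n-1$.

We claim that $|S|\ge2$. Otherwise $\|Q\|_S\le1$ by hypothesis. Since every $\langle Y,N_T\rangle$ is nonnegative, we would get

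$$\langle Q,N_S\rangle\le\sum_j\nu_j^S=\frac{\langle Y,N_S\rangle}{\omega_S}\le\frac{\langle Y,Q-Y\rangle}{\omega_S}\le2^{-n^2}K,$$

a contradiction.

Let $V=\sum_jv_j^S\otimes e_j$. Apply $V^\top$ to the slots $S^c$ of $Q$, obtaining a tensor $\widetilde Q$ on $S\cup\{*\}$. It satisfies $\|\widetilde Q\|_{\{a\}}\le1$ for $a\in S$. Moreover, $\langle Q,N_S\rangle=\langle\widetilde Q,V^\top N_S\rangle\le\|\widetilde Q\|\|N_S\|$. By (6),

$$\|\widetilde Q\|^2\ge4^{-n}K/2.$$

Apply the induction hypothesis to $\widetilde Q$, with $*$ as the output slot. It gives a pair $a,b\in S$ and a tensor $\widetilde Y$.

**Step 4: lifting.** Put $Y'=\widetilde Y\star V$. Then $\|Y'\|=\|\widetilde Y\|\le\|Q\|$, and

$$\langle Q,Y'\rangle=\langle\widetilde Q,\widetilde Y\rangle\ge\alpha_{n-1}4^{-n}K/2.$$

Let $T$ separate $a$ and $b$. After passing to the complement, we may assume that $e\notin T$. Then $S\cap T$ separates $a$ and $b$, while $S^c\setminus T$ separates $1$ and $2$. By (3) and (4),

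$$\|Y'\|_T\le\|\widetilde Y\|_{S\cap T}\,\|Y\|_{S^c\setminus T}/\omega_S\le\omega_{\max}.$$

So $Y'/\omega_{\max}$ proves the lemma with $\alpha_n=\alpha_{n-1}4^{-n}/(2\omega_{\max})$. This constant also covers the case settled in Step 1. ∎

### A.3 Proof of Theorem 5

Take $a,b,Y$ from Lemma 10. Put $K=\|Q\|^2$ and $k=\mathbb E\operatorname{er}(Q^{ab})$. Contract $Q$ and $Y$ with the same Gaussian vectors. Then

$$\mathbb E\langle Q^{ab},Y^{ab}\rangle\ge\alpha_nK,\qquad \mathbb E\|Y^{ab}\|_F^2\le K,\qquad k\le\mathbb E\|Q^{ab}\|_F^2=K.$$

We first bound the Schatten 4-norm $\|Y^{ab}\|_4$. Wick's formula writes $\mathbb E\|Y^{ab}\|_4^4$ as a sum of $3^{n-1}$ contractions of four copies of $Y$. In each term, every slot pairs the four copies in one of three ways, and slots $a$ and $b$ use different pairings.

Let $S$ be the set of slots that use the same pairing as $a$. It separates $a$ and $b$. Contracting these slots first gives two copies of $Z=Y_{(S)}^\top Y_{(S)}$, where $Y_{(S)}$ is the matrix of $Y$ across $S$. What remains is the inner product of $Z$ with a rearrangement of its entries. This is at most $\|Z\|_F^2\le\|Y\|_S^2\|Y\|^2\le K$. Hence

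$$\mathbb E\|Y^{ab}\|_4^4\le3^{n-1}K.$$

Split $Q^{ab}=B+R$, where $B$ carries the singular values above one. Then $\operatorname{rank}B+\|R\|_F^2=\operatorname{er}(Q^{ab})$, and

$$\langle Q^{ab},Y^{ab}\rangle\le(\operatorname{rank}B)^{1/4}\|B\|_F\|Y^{ab}\|_4+\|R\|_F\|Y^{ab}\|_F.$$

Take expectations and apply Hölder's inequality:

$$\alpha_nK\le k^{1/4}K^{1/2}(3^{n-1}K)^{1/4}+(kK)^{1/2}\le(3^{n/4}+1)\,k^{1/4}K^{3/4}.$$

Thus $K\le2^{O(n^4)}k$. ∎

### A.4 The construction and its converse

Let $\phi$ be affine in each layer, with $\phi(0)=0$. Expand it as

$$\phi(w)=\sum_{\emptyset\ne I\subseteq\{1,\dots,m\}}\Psi_I[(w_\ell)_{\ell\in I}],\qquad\Psi_I\in E_0\otimes E_I.$$

Given positive definite $\Sigma_\ell$, let $Q_I$ be $\Psi_I$ with $\Sigma_\ell^{1/2}$ applied in each slot $\ell\in I$. For independent $w_\ell\sim N(0,\Sigma_\ell)$, different terms of the expansion are uncorrelated. Therefore

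$$K:=\mathbb E\|\phi(w)\|^2=\sum_I\|Q_I\|^2,\qquad R_\ell:=\Sigma_\ell^{1/2}G_\ell\Sigma_\ell^{1/2}=\sum_{I\ni\ell}(Q_I)_{(\ell)}(Q_I)_{(\ell)}^\top.\tag{7}$$

Call $\Sigma$ *balanced* if $\frac12I\preceq\Sigma_\ell+R_\ell\preceq2I$ for every $\ell$. This is the stopping condition of Algorithm 1.

**Lemma 11.** Let $\Sigma$ be balanced, and define $M$ as in Algorithm 1. Compute cost and curvature for $\phi$ at $0$, with $r=\varepsilon=1$. Then $\|\phi\|\le2\cdot3^m$ on the unit ball of $M$, and

$$\operatorname{cost}_0(M)\lesssim K\lesssim\bar\kappa(0).$$

*Proof.* Balance and (7) give $\Sigma_\ell\preceq2I$ and $\|Q_I\|_{\{\ell\}}\le\sqrt2$ for $\ell\in I$.

**The ball.** For $w\in M$ we have $\|\Sigma_\ell^{-1/2}w_\ell\|\le2\|w_\ell\|$. So if $\|w\|\le1$, then $\|\phi(w)\|\le\sqrt2\sum_I2^{|I|}\le2\cdot3^m$.

**The cost.** A unit eigenvector $x$ of $\Sigma_\ell$ with eigenvalue below $\frac14$ has $x^\top R_\ell x>\frac14$. Hence $\operatorname{codim}M\le4\sum_\ell\operatorname{tr}R_\ell\le4mK$. The layers of $g_M$ are independent, with covariances at most $4\Sigma_\ell$. Therefore

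$$\mathbb E\sup_{0\le t\le1}\|\phi(tg_M)\|^2\le2^m\sum_I\mathbb E\|\Psi_I[g_M]\|^2\le8^mK.$$

**The variance.** For $|I|=1$, the matrix $Q_I$ has operator norm at most $\sqrt2$, so $\|Q_I\|^2\le2\operatorname{er}(Q_I)\le4\operatorname{er}(\Psi_I)$. For $|I|\ge2$, Theorem 5 applied to $Q_I/\sqrt2$ gives $a,b\in I$ with $\|Q_I\|^2\lesssim\mathbb E\operatorname{er}(Q_I^{ab})$.

To remove the covariances, take an independent copy $g'$ of $g$ and write

$$\Sigma_\ell^{1/2}g_\ell=\frac{g_\ell^++g_\ell^-}{\sqrt2},\qquad g_\ell^\pm=(\Sigma_\ell/2)^{1/2}g_\ell\pm(I-\Sigma_\ell/2)^{1/2}g'_\ell.$$

Each $g_\ell^\pm$ is standard Gaussian. Expanding by multilinearity and using (2) gives $\mathbb E\operatorname{er}(Q_I^{ab})\lesssim\mathbb E\operatorname{er}(\Psi_I^{ab})$.

It remains to isolate each term. The $(a,b)$ block of $H_\xi(g)$ is $\sum_{I\supseteq\{a,b\}}\Psi_I^{ab}$. For $\tau\in\{\pm1\}^m$, the vector $\tau g=(\tau_\ell g_\ell)_\ell$ is standard Gaussian. Averaging the $(a,b)$ block of $H_\xi(\tau g)$ against $\prod_{\ell\in I\setminus\{a,b\}}\tau_\ell$ gives $\Psi_I^{ab}$. Likewise, $\Psi_{\{\ell\}}$ is the average of the $\ell$th block of $J(\tau g)$.

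By (2), each of these matrices has expected effective rank $\lesssim\bar\kappa(0)$. Summing over $I$ gives $K\lesssim\bar\kappa(0)$. ∎

*Proof of Theorem 4(a).* Consider the nonnegative potential

$$\mathcal F(\Sigma)=K+\sum_\ell(\operatorname{tr}\Sigma_\ell-\log\det\Sigma_\ell-\dim E_\ell).\tag{8}$$

Initially $K\le1$, so $\mathcal F\le1+p\log(1+\mathbb E\|\phi(g)\|^2)$.

The matrix $G_\ell$ does not depend on $\Sigma_\ell$. As a function of $\Sigma_\ell$, the potential is $\operatorname{tr}((I+G_\ell)\Sigma_\ell)-\log\det\Sigma_\ell$ plus a constant. An update therefore lowers it by $\sum_j(\lambda_j-1-\log\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $\Sigma_\ell+R_\ell$. This exceeds $\frac16$ if some $\lambda_j\notin[\frac12,2]$, which bounds the number of updates.

At termination, Lemma 11 gives the bound on the ball. It also gives the cost bound at tolerance $\varepsilon/(2\cdot3^m)$. Returning to tolerance $\varepsilon$ does not increase the cost, and by (2) it changes $\bar\kappa$ by a factor depending only on $m$. ∎

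*Proof of Theorem 4(b).* Rescale so that $r=\varepsilon=1$. Let $P$ be the projector onto $M$, and let $D$ be the drift term of the cost. The map $t\mapsto\Delta_\theta(tw)$ is a polynomial of degree at most $m$. Its coefficients are therefore $\lesssim$ its supremum on $[0,1]$.

Let $H_i$ be the Hessian of the $i$th orthonormal output coordinate. Taking $w=g_M$ gives

$$\|JP\|_F^2=\mathbb E\|Jg_M\|^2\lesssim D,$$

$$2\,\mathbb E_\xi\|PH_\xi P\|_F^2=2\sum_i\|PH_iP\|_F^2\le\mathbb E\sum_i(g_M^\top H_ig_M)^2\lesssim D.$$

The matrices $J-JP$ and $H_\xi-PH_\xi P$ have ranks at most $\operatorname{codim}M$ and $2\operatorname{codim}M$. Now apply (1). ∎

### A.5 One Hessian suffices

For $Z=(g,\xi)$, write $W=W(Z)=\kappa(\theta_0+rg,\xi)$.

**Lemma 12.** There is $c>0$, depending only on $m$, such that $\Pr[W<c\,\delta^{4m}\,\mathbb EW]\le\delta$ for all $\delta\in(0,1)$.

*Proof.* Let $Z'$ be an independent copy of $Z$. Put $Z_\varphi=Z\cos\varphi+Z'\sin\varphi$ and $W^*=\max_\varphi W(Z_\varphi)$. The two matrices defining $W(Z_\varphi)$ are trigonometric polynomials in $\varphi$ of degree at most $m$.

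Any set of angles of normalized measure at least $\mu$ contains $2m+1$ points at pairwise distances $\gtrsim\mu$. Trigonometric Lagrange interpolation from these points has coefficients $\lesssim\mu^{-2m}$. By (2), there is $\eta_\mu=c'\mu^{4m}<1$, with $c'>0$ depending only on $m$, such that

$$\{\varphi:\ W(Z_\varphi)<\eta_\mu W^*\}\ \text{ has normalized measure at most }\mu.\tag{9}$$

For fixed $\varphi$, the vectors $Z_\varphi$ and $Z_{\varphi+\pi/2}$ are independent copies of $Z$. Put $\eta=\eta_{1/4}$. If $W(Z)>t/\eta$, then by (9) both $W(Z_\varphi)$ and $W(Z_{\varphi+\pi/2})$ exceed $t$ for at least half of all angles. Averaging over $\varphi$ gives

$$\Pr[W>t/\eta]\le2\Pr[W>t]^2.$$

Choose $t_0$ with $\Pr[W>t_0]\le\frac14\le\Pr[W\ge t_0]$. Iteration gives $2\Pr[W>t_0\eta^{-j}]\le2^{-2^j}$, so $\mathbb EW\lesssim t_0$.

Averaging (9) also gives $\Pr[W(Z)<\eta_\mu W(Z')]\le\mu$. By independence, $\Pr[W<\eta_\mu t_0]\le4\mu$. Take $\mu=\delta/4$. ∎

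*Proof of Theorem 3.* Any matrix function $A$ that is affine in each layer satisfies

$$A(\sqrt2\,g)=\sum_{\tau\in\{\pm1\}^m}\Big(\prod_\ell\frac{1+\sqrt2\,\tau_\ell}2\Big)A(\tau g).$$

Apply this to $J$ and $H_\xi$, and use (2):

$$\mathbb E\,\bar\kappa(\theta)=\mathbb E\,\kappa(\theta_0+\sqrt2\,rg,\xi)\lesssim\bar\kappa(\theta_0).$$

For a suitable $C'=C'(L,\delta)$, each of the following now holds with probability at least $1-\delta/3$:

$$\bar\kappa(\theta)\le C'\bar\kappa(\theta_0),\qquad\bar\kappa(\theta_0)\le C'\kappa(\theta,\xi),\qquad\kappa(\theta,\xi)\le C'\,\mathbb E_{\xi'}\kappa(\theta,\xi').$$

The first and third follow from Markov's inequality, and the second from Lemma 12. On the intersection of these events, apply Theorem 4 at $\theta$ and at $\theta_0$. ∎

### A.6 Proof of Corollary 8

Let $d(\beta)$ be the description length at tolerance $\varepsilon/\sqrt\beta$, and let $\kappa_\beta$ be the corresponding curvature dimension. Then $d(\beta)$ is the minimum of (8) for $\phi(w)=\sqrt\beta\,\Delta_\theta(rw)/\varepsilon$.

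The minimum is attained because (8) is coercive. A minimizer satisfies $\Sigma_\ell+R_\ell=I$, so it is balanced. By Lemma 11 and Theorem 4(b), its variance $K_\beta$ satisfies

$$\mathbb E_\xi\kappa_\beta(\theta,\xi)\lesssim K_\beta\lesssim\bar\kappa_\beta(\theta).$$

The function $d$ is a minimum of affine functions of $\beta$, and $d(0^+)=0$. It is therefore concave, with $\beta d'(\beta)=K_\beta$ wherever it is differentiable. Thus $\mathrm{DL}(\theta)=\int_0^1K_\beta\,d\beta/\beta$. For $x\ge0$,

$$\log(1+x)\le\int_0^1\min\{\beta x,1\}\,\frac{d\beta}\beta\le2\log(1+x).$$

Applying this to each squared singular value proves both bounds. ∎

### A.7 Exact oceans

We include a proof of the following classical fact (Hartman and Nirenberg, 1959).

**Lemma 13.** Let $\Phi$ be a real-analytic scalar function on a connected open set. For almost every $x$, the gradient $\nabla\Phi$ is constant near $x$ on $x+\ker\nabla^2\Phi(x)$.

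*Proof.* Off a null set, the Hessian has maximal and hence locally constant rank. By the constant-rank theorem, $\nabla\Phi$ maps a small neighborhood of $x$ onto a manifold whose tangent space at $\nabla\Phi(y)$ is $\operatorname{im}\nabla^2\Phi(y)$.

This image is therefore the same for all $y$ in the local level set of $\nabla\Phi$ through $x$. By symmetry of the Hessian, so is the kernel. The kernel is the tangent space of the level set, so the level set is locally affine. ∎

*Proof of Theorem 6.* Apply Lemma 13 to $\Phi(\theta,\xi)=\langle\xi,F(\theta)\rangle$. Its Hessian kernel is

$$\{(w,\mu):\ Jw=0,\ H_\xi w+J^\top\mu=0\},$$

whose projection onto the first component is $M_\xi$. Since $F=\nabla_\xi\Phi$, the map $F$ is constant near $\theta$ on $\theta+M_\xi$. This also gives the first inequality.

The form $H_\xi$ restricted to $\ker J$ has rank $\dim\ker J-\dim M_\xi$. Any locally invariant subspace lies in $\ker J$, and the form vanishes on it. Its codimension in $\ker J$ is therefore at least half that rank. ∎

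*Proof of Proposition 9.* Apply Lemma 13 to $\mathcal L$. For $w\in\ker\nabla^2\mathcal L(\theta)$, the polynomial $t\mapsto\|f(\theta+tw)-Y\|^2$ has degree at most one. If $t\mapsto f(\theta+tw)$ had degree $q\ge1$, this degree would be $2q$. Hence $f$ is constant on the line.

A ReLU MLP has finitely many gate patterns on $X$. Almost every parameter has no zero preactivation, and the network equals the polynomial of that pattern until a gate changes. Apply the first statement to each pattern. ∎

### A.8 Proof of Theorem 7

Minimum vertex cover is NP-hard to approximate within $\sqrt2-\eta$ (Khot et al., 2018). Under the Unique Games Conjecture it is NP-hard within $2-\eta$ (Khot and Regev, 2008).

Let $G$ have vertices $1,\dots,n$ and edge set $\mathcal E$, and put $N=n+|\mathcal E|$. We build a network and a dataset of polynomial size with

$$\gamma=N\big(\operatorname{vc}(G)+O(1)\big),\tag{10}$$

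where $\operatorname{vc}(G)$ is the vertex cover number. Replacing $G$ by many disjoint copies makes the additive term negligible, so (10) proves the theorem.

**The network.** The input has data coordinates $a$ and $a'$ for each vertex $a$, and $e$ for each edge. It also has six control coordinates $q_j,q_j^2$, for $j=1,2,3$.

For $t=1,\dots,N$, the first hidden layer has units $t$ and $t'$, with preactivations $\frac12-(q_1-t)^2$ and $\frac12-(q_2-t)^2$. These are affine in the controls. Their weights $A_{ux}$ from data coordinates $x$ have base value zero. Two further units pass on $q_3$ and $q_3^2$.

The second hidden layer has units $b=1,\dots,n+1$, with preactivations

$$\tfrac12-(q_3-b)^2+\sum_uB_{bu}h_u.$$

Here $h_u$ is the activation of unit $u$, the sum runs over all units $t,t'$, and every $B_{bu}$ has base value $\frac14$. The readout adds the second-layer activations. Write $*$ for unit $n+1$.

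Choosing $q_1,q_2\in\{0,t\}$ and $q_3=b$ activates any prescribed subset $U\subseteq\{t,t'\}$ and the single second-layer unit $b$. All preactivations have magnitude at least $\frac14$. Let $(U,b,Z)$ denote the sample with these controls whose data coordinates are the indicator of a set $Z$.

For now, hold every parameter except $A$ and $B$ fixed. Near the base point, preserving the output on $(U,b,Z)$ means preserving

$$\sum_{u\in U}B_{bu}\Big(\tfrac12+\sum_{x\in Z}A_{ux}\Big).\tag{11}$$

**The dataset.** For each $t$, include the following samples. Write $y_{ta}$ for the edit of $A_{ta}$.

1. The samples $(\{t'\},b,\emptyset)$, for all $b$, and $(\{t\},*,\emptyset)$ fix $B_{bt'}$ and $B_{*t}$.
2. The samples $(\{t\},*,\{a'\})$, $(\{t\},*,\{e\})$ and $(\{t'\},*,\{a\})$ then fix $A_{ta'}$, $A_{te}$ and $A_{t'a}$.
3. The samples $(\{t,t'\},*,\{a,a'\})$ and $(\{t,t'\},a,\{a'\})$ force the edits of $A_{t'a'}$ and $B_{at}$ to be fixed nonzero multiples of $y_{ta}$.
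4. For each edge $e=\{a,b\}$ with $a<b$, the sample $(\{t,t'\},b,\{a,e\})$ determines the edit of $A_{t'e}$. It equals a linear function of $y$ plus a nonzero multiple of $y_{ta}y_{tb}$.

**The deficit.** The variables $y_{ta}$ are free and determine all other edits. The same elimination applies to the linearized equations, so the tangent kernel has dimension $Nn$.

A subspace of this kernel is invariant exactly when $y_{ta}y_{tb}$ vanishes on it for every $t$ and every edge $\{a,b\}$. A product of two linear forms vanishes on a subspace only if one factor does. For each $t$, the coordinates that vanish identically must therefore form a vertex cover, and any vertex cover suffices. The restricted deficit is $N\operatorname{vc}(G)$.

Only $O(N)$ parameters were held fixed. Releasing them raises each of $\dim\ker J$ and $k_{\max}$ by an amount between $0$ and $O(N)$. This proves (10).

Finally, a sufficiently small inverse-polynomial perturbation preserves all gates. It replaces $\frac12$ in (11) by nearby constants and keeps the coefficients used in the elimination nonzero. The proof of (10) is unchanged. ∎
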